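# The Separation-Oracle Complexity of Riemannian Projection-free Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric projections are hard to compute on curved spaces, and a separation oracle is a natural substitute. Consider a Hadamard manifold with curvature at least $-1$ and a geodesically convex feasible set lying between concentric balls of radii $r$ and $R$. Hu, Wang and Abernethy (2023) obtained $O(\sqrt T)$ adaptive regret in this setting, with a bound of roughly $e^{6R}$ oracle calls per round on average. They asked whether the exponential dependence can be avoided, and whether strongly convex losses admit better regret. We answer both questions. Let $\chi=\sinh R/\sinh r$. We attain their regret bound with $O(\chi^2)$ calls in every round, which lowers $e^{6R}$ to $e^{2R}$, and we prove that no dimension-free guarantee has a smaller exponent. With one call per round we obtain $O(\sqrt T)$ adaptive regret for geodesically convex losses and $O(\log T)$ regret for strongly geodesically convex losses. On hyperbolic space of large dimension, we show that the minimax regret for $G$-Lipschitz losses with $B$ calls per round is
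$$\Theta\Big(GR\sqrt T+GT\min\Big\{R,\ \log\Big(1+\frac{\chi\tanh R}{\sqrt{BT}}\Big)\Big\}\Big),$$
with universal constants, for all $r\le R$ and all $T$ and $B$.

## 1 Introduction

In Riemannian online convex optimization (OCO), a learner repeatedly picks a point $x_t$ in a geodesically convex (gsc-convex) set $\mathcal K$ and then pays a gsc-convex loss $f_t(x_t)$. Its performance is measured by
$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u),$$
or by the *adaptive regret*, which is the largest regret over any interval of rounds. Riemannian online gradient descent (R-OGD) stays feasible by projecting onto $\mathcal K$. A projection-free learner may instead use a separation oracle (SO). Given $y$, this oracle either certifies that $y\in\mathcal K$ or returns a unit vector $g$ tangent at $y$ such that
$$\langle g,-\mathrm{Exp}_y^{-1}u\rangle>0\qquad\text{for all }u\in\mathcal K.\tag{1}$$

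Suppose that the curvature lies in $[-1,0]$, that $\mathbb B_p(r)\subseteq\mathcal K\subseteq\mathbb B_p(R)$, and that gradients have norm at most $G$. Put
$$\zeta=2R\coth(2R),\qquad \chi=\frac{\sinh R}{\sinh r}.$$
To our knowledge, the best existing guarantee is Theorem 1 of Hu et al. (2023). It gives adaptive regret $\frac52GR\sqrt{\zeta T}$, and its proof bounds the number of SO calls by
$$\Big(1+\frac{(8\sqrt\zeta+16)R^2}{\bar r^2}\Big)T,\qquad \bar r=\frac{2R+r}{\sinh(2R+r)}\cdot\frac{R+r}{\sinh(R+r)}\cdot r.\tag{2}$$
The bound (2) is at least $24\chi^2\big(\frac{\sinh 2R}{2R}\big)^2T$. For fixed $r$ it grows like $e^{6R}T$, up to powers of $R$. That paper leaves open whether an exponential is necessary, and what an SO can achieve for strongly gsc-convex losses.

**Table 1.** Guarantees with a separation oracle. The quantity $\mathcal R(T,B)$ is the rate displayed in the abstract.

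| Result | Setting | SO calls per round | Measure | Bound |
|---|---|---|---|---|
| Hu et al. (2023) | Hadamard | about $e^{6R}$, on average | adaptive regret | $\frac52GR\sqrt{\zeta T}$ |
| Thm. 1 | Hadamard | $\lceil72\chi^2\rceil$ | adaptive regret | $\sqrt6\,GR\sqrt{\zeta T}$ |
| Thm. 1 | Hadamard, proximal steps | any $B\ge1$ | adaptive regret | $O(GR\sqrt T+GR\chi\sqrt{\zeta T/B})$ |
| Thm. 2 | Hadamard, $\alpha$-strongly convex losses | any $B\ge1$ | regret | $O(\frac{\zeta G^2}{\alpha}(1+\frac{\chi^2}B)\log T)$ |
| Thms. 3, 4 | hyperbolic, large dimension | any $B\ge1$ | minimax regret | $\Theta(\mathcal R(T,B))$ |

Table 1 lists our results, which are of three kinds.

- **Upper bounds.** On every Hadamard manifold with curvature at least $-1$, we attain the regret of Hu et al. (note that $\sqrt6<\frac52$) with $O(\chi^2)$ calls in each round. We also handle every smaller per-round budget, and we obtain logarithmic regret for strongly gsc-convex losses.
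- **A lower bound.** Any algorithm that attains that regret in all dimensions, even a randomized one, needs $\Omega(\chi^2/\zeta^3)$ calls per round on average once $T$ is large. So an exponential is necessary, and $e^{2R}$ is the correct one.
- **The minimax rate.** On hyperbolic space we match the lower bound on regret up to a universal constant.

Two difficulties have to be overcome.

First, the earlier analysis makes every oracle step approach every point of a shrunken copy of $\mathcal K$. Its guaranteed margin is of order $e^{-3R}$, and shrinking adds an error that is linear in $T$. We do not shrink the set. We allow a second-order increase in the distance to the comparator, and we count oracle steps by their progress toward the single point $p$.

Second, gradient steps lose powers of $R$ against the lower bound. On hyperbolic space we remove this loss with the regularizer $\cosh d(p,\cdot)$. It is most strongly convex near the outer sphere, which is where the oracle is least informative.

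## 2 Related Work

### 2.1 Projection-free OCO in Euclidean Space

**Separation oracle.** Garber and Kretzu (2022) obtained $O(\sqrt T)$ adaptive regret with $O(T)$ calls by taking short steps along separating directions. Our Algorithm 1 takes the same kind of steps, with a different step length and analysis. Our two interleaved sequences of blocks follow their algorithm for linear optimization oracles. Lu et al. (2025) also use blocks to trade regret against SO calls.

Mhammedi (2022) obtained square-root and logarithmic regret through the gauge function, which Hu et al. (2023) showed can be non-convex on a Hadamard manifold. Mhammedi (2025) removed $R/r$ from the leading term at the price of a dependence on the dimension. In the offline setting, Dadush et al. (2023) reach accuracy $\epsilon$ with $O((GR/\epsilon)^2(R/r)^2)$ calls. Our parameter $\chi$ tends to $R/r$ in the flat limit.

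**Linear optimization oracle.** With a constant number of calls per round to this oracle, the dimension-free rate $T^{3/4}$ is now known to be optimal (Aggarwal, 2026; Weibel et al., 2026). We do not study it here.

### 2.2 Online Learning and Lower Bounds on Manifolds

**Online learning.** Wang et al. (2023) analyzed R-OGD and proved an $\Omega(\sqrt T)$ lower bound. We repeat that standard argument for the first term of Theorem 3. Roux et al. (2025) showed that implicit updates over the feasible set remove $\zeta$ from the regret. Our proximal option uses this idea, with updates over the known outer ball.

**Lower bounds.** Criscitiello and Boumal (2023) built hard objectives from distances to hyperbolic half-spaces, and our loss is of this form. Criscitiello (2026) and Wu et al. (2026) proved that deterministic Lipschitz gsc-convex minimization on hyperbolic space takes $\Theta(\zeta/\epsilon^2)$ subgradient queries. In those works the objective is hidden, and curvature costs a factor linear in $R$. Here the feasible set is hidden, and the cost is exponential. Our treatment of randomized algorithms adapts the string-guessing argument of Braun et al. (2017).

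## 3 Preliminaries and Assumptions

**Notation.** We write $d$ for the Riemannian distance and $\rho(x)=d(p,x)$. Balls are closed, and $\mathbb B=\mathbb B_p(R)$. A differentiable function $f$ is $\alpha$-strongly gsc-convex if
$$f(u)\ge f(x)+\langle\nabla f(x),\mathrm{Exp}_x^{-1}u\rangle+\tfrac\alpha2d(x,u)^2$$
for all $x,u$ in its domain. The case $\alpha=0$ is gsc-convexity.

**Assumption 1.** $\mathcal M$ is a Hadamard manifold with sectional curvature in $[-1,0]$.

**Assumption 2.** $\mathcal K$ is closed and gsc-convex, and $\mathbb B_p(r)\subseteq\mathcal K\subseteq\mathbb B$ with $0<r\le R$. The learner knows $p,r,R$. It has no other access to $\mathcal K$ than an oracle satisfying (1), and it must play points of $\mathcal K$.

**Assumption 3.** Each $f_t$ is continuously differentiable and gsc-convex on $\mathbb B$, with $\|\nabla f_t\|\le G$ there. It is revealed after $x_t$ is played. The learner knows $G$ and $T$.

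The budget $B$ is a positive integer. Assumption 1 is a normalization: for curvature in $[-k^2,0]$, replace $(r,R,G,\alpha)$ by $(kr,kR,G/k,\alpha/k^2)$ throughout. We often use
$$1\le R\coth R\le\zeta.$$

**Comparison inequalities.** Let $v\in T_x\mathcal M$ be a unit vector making angle $\theta$ with $\mathrm{Exp}_x^{-1}u$, and let $t\ge0$. Toponogov's hinge theorem (Petersen, 2006) gives
$$\cosh d(\mathrm{Exp}_x(tv),u)\le\cosh d(x,u)\cosh t-\sinh d(x,u)\sinh t\cos\theta.\tag{3}$$
For $x,u\in\mathbb B$ and any $v\in T_x\mathcal M$, Zhang and Sra (2016, Lemma 5) give
$$d(\mathrm{Exp}_xv,u)^2\le d(x,u)^2-2\langle v,\mathrm{Exp}_x^{-1}u\rangle+\zeta\|v\|^2.\tag{4}$$

We also use the following standard facts (Bačák, 2014). The function $\frac12d(\cdot,u)^2$ is $1$-strongly gsc-convex. Busemann functions and distances to closed gsc-convex sets are gsc-convex and $1$-Lipschitz. The projection onto $\mathbb B$ is nonexpansive, and it has the closed form $\Pi(y)=\mathrm{Exp}_p(\min\{1,R/\rho(y)\}\,\mathrm{Exp}_p^{-1}y)$.

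## 4 Warm-up: Restoring Feasibility without Shrinking

R-OGD does not need an exact projection. By (4), a gradient step of length $h$ already incurs an error $\zeta h^2$ in the squared distance to the comparator. We can therefore afford a second error of that order when returning to $\mathcal K$. The parameter $q$ below trades this error against oracle calls.

> **Algorithm 1: Repair$(y_0,h,q)$**
>
> Set $\gamma=h/(12q\chi)$. For $i=0,1,\dots$:
> 1. Query the SO at $y_i$. If $y_i\in\mathcal K$, return $y_i$.
> 2. Otherwise receive $g_i$ and set $y_{i+1}=\mathrm{Exp}_{y_i}(-\gamma g_i)$.

The inner ball forces every step to have a component toward $p$.

**Lemma 1** (Proof in Appendix A.1). *Under Assumptions 1 and 2, let $g$ be the oracle's answer at $y\notin\mathcal K$, and let $\theta$ be the angle between $-g$ and $\mathrm{Exp}_y^{-1}p$. Then $\sinh\rho(y)\cos\theta\ge\sinh r$.*

After $i$ steps, the iterate has therefore moved inward by about $i\gamma/\chi$. On the other hand, every step makes an acute angle with the direction to any feasible point, so the distance to a nearby feasible point grows only like $\gamma\sqrt i$. These two estimates are incompatible once $i$ is much larger than $q\chi^2$. This is the pattern of the perceptron argument of Novikoff (1962).

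**Lemma 2** (Proof in Appendix A.2). *Under Assumptions 1 and 2, let $q\ge1$ and $0<h\le q\tanh R$. Let $y_0\in\mathbb B$ satisfy $d(y_0,\mathcal K)\le h$. Then Algorithm 1 makes at most $N_q:=\lceil72q\chi^2\rceil$ calls and returns $x'\in\mathcal K$ such that*
$$d(x',u)^2\le d(y_0,u)^2+\frac{\zeta h^2}{2q}\qquad\text{for all }u\in\mathcal K.$$

The number of calls does not depend on $h$. This is what permits decreasing step sizes, and hence logarithmic regret.

## 5 Riemannian OCO with a Per-round Oracle Budget

Algorithm 2 has two options. The *gradient option* uses $q=1$ and needs one gradient per round. The *proximal option* uses $q=\zeta$ and solves a strongly gsc-convex problem over the ball $\mathbb B$. We put $\xi=\zeta/q$, so that $\xi=\zeta$ for the first option and $\xi=1$ for the second. The block length and the lag are
$$L=\lceil N_q/B\rceil,\qquad m=\begin{cases}1&\text{if }B\ge N_q,\\2&\text{otherwise.}\end{cases}$$

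> **Algorithm 2: Block descent with repair**
>
> Split the rounds into blocks of length $L$; the last block may be shorter. Set $z_1=z_m=p$. For blocks $j=1,2,\dots$:
> 1. Play $z_j$ throughout block $j$. Let $F_j$ be the sum of the losses in this block.
> 2. Gradient option: set $y_j=\Pi\big(\mathrm{Exp}_{z_j}(-\eta_j\nabla F_j(z_j))\big)$.
>    Proximal option: set $y_j=\arg\min_{y\in\mathbb B}\{F_j(y)+d(z_j,y)^2/(2\eta_j)\}$.
> 3. Set $z_{j+m}=\mathrm{Repair}(y_j,\eta_jLG,q)$. If $m=1$, make these calls at once. If $m=2$, spread them over block $j+1$, with at most $B$ per round.

**Theorem 1** (Proof in Appendix B.1). *Under Assumptions 1–3, run Algorithm 2 with $\eta_j=\frac RG\sqrt{\frac{8m}{3\xi LT}}$. If $T<8m\xi L/3$, play $p$ in every round instead. The learner makes at most $B$ calls in each round, and its adaptive regret is at most*
$$\begin{cases}GR\sqrt{6\xi T}&\text{if }B\ge N_q,\\[2pt]63\,GR\chi\sqrt{\zeta T/B}&\text{if }B<N_q.\end{cases}$$
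*In particular, the gradient option attains $\sqrt6\,GR\sqrt{\zeta T}$ with $\lceil72\chi^2\rceil$ calls per round. The proximal option attains $\sqrt6\,GR\sqrt T$ with $\lceil72\zeta\chi^2\rceil$ calls per round.*

**Theorem 2** (Proof in Appendix B.2). *Under Assumptions 1–3, suppose that every loss is $\alpha$-strongly gsc-convex on $\mathbb B$ for a known $\alpha>0$. Run the gradient option with*
$$\eta_j=\frac1{\alpha L(\lceil j/m\rceil+k_0)},\qquad k_0=\frac G{\alpha\tanh R}.$$
*The learner makes at most $B$ calls in each round, and*
$$\mathrm{Regret}_T\le\frac{5\zeta G^2}{\alpha}\Big(1+\frac{73\chi^2}B\Big)(1+\log T).$$

## 6 The Minimax Regret on Hyperbolic Space

In this section $\mathcal M=\mathbb H^n$, the hyperbolic space of curvature $-1$. Define
$$A=\frac{\chi\tanh R}{\sqrt{BT}},\qquad\lambda=\min\{R,\log(1+A)\},\qquad\mathcal R(T,B)=GR\sqrt T+GT\lambda.$$
Our lower bound allows the learner to distribute its calls over time in any way.

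**Theorem 3** (Proof in Appendix C.1). *Let $0<r\le R$, $G>0$ and $n\ge4BT+1$. Consider a possibly randomized learner on $\mathbb H^n$ that, on every instance, almost surely plays feasible points and makes at most $BT$ calls in total. There are a set, an oracle and a fixed sequence of losses satisfying Assumptions 2 and 3 for which*
$$\mathbb E[\mathrm{Regret}_T]\ge\mathcal R(T,B)/162.$$

The hard set is cut out by $4BT$ half-spaces tangent to the inner ball, each with a hidden sign. The learner cannot safely cross a certain hyperplane until it knows all the signs, whereas the best point lies well beyond that hyperplane.

**Corollary 1** (Proof in Appendix C.2). *Let $T>405^2\zeta^3$. If a learner as in Theorem 3 has expected regret at most $\frac52GR\sqrt{\zeta T}$ on every instance, then $B\ge\chi^2/(810^2\zeta^3)$.*

For fixed $r$, large $R$ and such $T$, the dimension-free budget needed for the guarantee of Hu et al. thus lies between $\Omega(e^{2R}/R^3)$ and $O(e^{2R})$ calls per round.

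We now match Theorem 3. In $\mathbb H^n$ the half-spaces returned by the oracle are gsc-convex, so the learner can follow the regularized leader over an outer approximation $P$ of $\mathcal K$. As in the in-out cutting-plane method of Ben-Ameur and Neto (2007), it queries a point between the outer minimizer and an interior point. We place the query according to the distance from the minimizer to the last certified point. Let
$$\Psi(x)=\frac{\rho(x)^2}{2\eta}+\mu\,\frac{\cosh\rho(x)-1}{\cosh R},\qquad\Phi_t=\Psi+\sum_{i<t}f_i,$$
where $\eta=R/(G\sqrt{11T})$ and $\mu=G\chi\sqrt{24T/B}\,/\tanh R$.

> **Algorithm 3: Regularized leader with adaptive cuts**
>
> Set $P=\mathbb B$ and $x=p$. For $t=1,\dots,T$:
> 1. Set $y=\arg\min_P\Phi_t$.
> 2. Repeat the following at most $B$ times.
>    - Query the point $z$ on the geodesic from $y$ to $p$ with $d(y,z)=\min\{d(x,y)/2,\rho(y)\}$.
>    - If $z\in\mathcal K$, set $x=z$ and go to step 3.
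>    - Otherwise receive $g$, replace $P$ by $P\cap\{u:\langle g,\mathrm{Exp}_z^{-1}u\rangle\le0\}$, and reset $y=\arg\min_P\Phi_t$.
> 3. Play $x_t=x$.

A successful query at least halves $d(x,y)$. A failed query raises the minimum of $\Phi_t$, and this increase enters the regret bound with a negative sign.

**Lemma 3** (Proof in Appendix C.3). *A failed query made in state $(x,y)$ increases $\min_P\Phi_t$ by at least $\mu\,d(x,y)^2/(12\chi^2)$.*

**Theorem 4** (Proof in Appendix C.4). *On $\mathbb H^n$, for any $n$ and under Assumptions 2 and 3, Algorithm 3 satisfies*
$$\mathrm{Regret}_T\le4GR\sqrt T+10\,G\chi\tanh R\,\sqrt{T/B}.\tag{5}$$
*Running it on $\mathcal K\cap\mathbb B_p(R-\lambda)$, or always playing $p$ if $\lambda=R$, gives $\mathrm{Regret}_T\le14\,\mathcal R(T,B)$ against $\mathcal K$, with at most $B$ calls in each round.*

**Remark 1.** Algorithm 3 stores all losses and cuts, and it solves convex programs over explicitly known sets. Its purpose is to determine the oracle complexity. The computationally cheap method is the gradient option of Algorithm 2, which uses one exponential map per oracle call and a constant number of further geometric operations per round.

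## 7 Conclusion and Perspective

The dimension-free cost of replacing projections by separation is governed by $\sinh R/\sinh r$. We determined its exponential rate over all Hadamard manifolds with curvature at least $-1$, and the minimax regret up to universal constants on hyperbolic space.

Some gaps remain. For $BT\ge\chi^2$, the proximal bound of Theorem 1 exceeds $\mathcal R(T,B)$ by a factor $O(\zeta^{3/2})$. We do not know whether this factor can be removed on general Hadamard manifolds, or for adaptive regret. Our lower bound uses dimension proportional to the total number of calls, so it does not exclude better bounds that depend on the dimension. Bandit feedback and membership oracles are not treated here.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 1

Write $\rho=\rho(y)>r$ and $e=\mathrm{Exp}_y^{-1}p/\rho$. By (1), $\theta<\pi/2$. If $\theta=0$ the claim is clear.

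Otherwise, let $v$ be the normalized projection of $e$ onto $g^\perp$, so that $\langle v,e\rangle=\sin\theta$. Since $\langle g,v\rangle=0$, condition (1) shows that no point $\mathrm{Exp}_y(tv)$ lies in $\mathcal K$. Every such point is therefore at distance more than $r$ from $p$. Choose $t$ with $\tanh t=\tanh\rho\sin\theta$. Then (3) gives
$$\cosh r<\cosh\rho\cosh t-\sinh\rho\sinh t\sin\theta=\sqrt{\cosh^2\rho-\sinh^2\rho\sin^2\theta}=\sqrt{1+\sinh^2\rho\cos^2\theta}.$$
Squaring proves the claim. ∎

### A.2 Proof of Lemma 2

**One step.** Suppose $y_i\in\mathbb B\setminus\mathcal K$, and write $\rho_i=\rho(y_i)$. The assumption on $h$ gives $\gamma\le\tanh R/\chi=\sinh r/\cosh R$. By (3) and Lemma 1,
$$\begin{aligned}\cosh\rho_{i+1}-\cosh\rho_i&\le\cosh\rho_i\,(\cosh\gamma-1)-\sinh r\sinh\gamma\\&=\sinh\gamma\,\big(\cosh\rho_i\tanh(\gamma/2)-\sinh r\big)\le-\tfrac\gamma2\sinh r.\end{aligned}$$
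Hence $\rho_{i+1}<\rho_i$, and by induction all iterates lie in $\mathbb B$. The derivative of $\cosh$ on $[0,R]$ is at most $\sinh R$, so
$$\rho_i-\rho_{i+1}\ge\frac\gamma{2\chi}.\tag{6}$$
For $u\in\mathcal K$, the angle between $-g_i$ and $\mathrm{Exp}_{y_i}^{-1}u$ is acute. Thus (3), the bound $\log\cosh\gamma\le\gamma^2/2$, and (4) give
$$\log\cosh d(y_{i+1},u)\le\log\cosh d(y_i,u)+\gamma^2/2,\tag{7}$$
$$d(y_{i+1},u)^2\le d(y_i,u)^2+\zeta\gamma^2.\tag{8}$$

**Termination.** Let $N=N_q$, so that $72q\chi^2\le N\le73q\chi^2$. Suppose that the first $N$ queries all fail. By (6),
$$d(y_0,y_N)\ge\rho_0-\rho_N\ge\frac{N\gamma}{2\chi}\ge3h.$$
Take $x\in\mathcal K$ with $d(x,y_0)\le h$. Then $d(x,y_N)\ge2h$, and (7) yields
$$\log\cosh2h-\log\cosh h\le\frac{N\gamma^2}2\le\frac{73h^2}{288q}.$$
The left side equals $\int_h^{2h}\tanh s\,ds$, which is at least $h\tanh h$. Since $h\le q$ and $\tanh$ is concave on $[0,\infty)$, we have $h\tanh h\ge h^2\tanh(q)/q\ge3h^2/(4q)$. This is a contradiction.

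The algorithm therefore makes at most $N$ calls and takes at most $N-1\le72q\chi^2$ steps. By (8), the squared distance to $u$ increases by at most $72q\chi^2\zeta\gamma^2=\zeta h^2/(2q)$. ∎

## Appendix B. Proofs for Section 5

Both theorems rest on the following bound for one block. For the last $m$ blocks, the point $z_{j+m}$ is used only in the analysis and need not be computed.

**Lemma 4.** *Suppose that $h_j:=\eta_jLG\le q\tanh R$ for all $j$. Then Algorithm 2 plays feasible points and makes at most $B$ calls per round. For every block $j$ of length $L$ and every $u\in\mathcal K$,*
$$F_j(z_j)-F_j(u)\le\frac{d(z_j,u)^2-d(z_{j+m},u)^2}{2\eta_j}+\frac34\xi\eta_jL^2G^2.\tag{9}$$
*For the gradient option with $\alpha$-strongly gsc-convex losses, one may subtract $\frac{\alpha L}2d(z_j,u)^2$ from the right side.*

*Proof.* Assume inductively that $z_j\in\mathcal K$. We claim that both options satisfy $d(y_j,z_j)\le h_j$ and
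$$2\eta_j\big(F_j(z_j)-F_j(u)\big)\le d(z_j,u)^2-d(y_j,u)^2+\xi h_j^2.\tag{10}$$

For the gradient option, nonexpansiveness of $\Pi$ gives the distance bound. Together with (4), it also gives
$$d(y_j,u)^2\le d(z_j,u)^2+2\eta_j\langle\nabla F_j(z_j),\mathrm{Exp}_{z_j}^{-1}u\rangle+\zeta h_j^2.$$
Convexity of $F_j$ now yields (10). In the strongly convex case, $F_j$ is $\alpha L$-strongly gsc-convex, which supplies the extra term.

For the proximal option, use Lemma 5 of Appendix D with $\Phi=d(z_j,\cdot)^2/(2\eta_j)$ and $F=F_j$. Part (b) gives the distance bound. Part (a) applied to $\Phi+F_j$, followed by part (c), gives
$$F_j(u)+\frac{d(z_j,u)^2}{2\eta_j}\ge\min_{\mathbb B}(\Phi+F_j)+\frac{d(y_j,u)^2}{2\eta_j}\ge F_j(z_j)-\frac{h_j^2}{2\eta_j}+\frac{d(y_j,u)^2}{2\eta_j}.$$
This is (10) with $\xi=1$.

Lemma 2 now applies. It produces $z_{j+m}\in\mathcal K$ within $N_q\le LB$ calls, so the schedule in step 3 can be met. It also gives $d(z_{j+m},u)^2\le d(y_j,u)^2+\xi h_j^2/2$. Combining this with (10) proves (9). ∎

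### B.1 Proof of Theorem 1

If $T<8m\xi L/3$, playing $p$ has adaptive regret at most $GRT\le GR\sqrt{6m\xi LT}$.

Otherwise, write $\eta$ for the common step size. Then
$$h_j=R\sqrt{\frac{8mL}{3\xi T}}\le\frac R\xi=\frac{qR}\zeta\le q\tanh R,$$
so Lemma 4 applies. Fix an interval $I$ and a point $u\in\mathcal K$. At most $2(L-1)$ rounds of $I$ lie outside the length-$L$ blocks contained in $I$, and each of them contributes at most $2GR$.

Sum (9) over the length-$L$ blocks contained in $I$, of which there are at most $T/L$. The distance terms telescope within each residue class of $j$ modulo $m$, and all distances are at most $2R$. The regret on $I$ is therefore at most
$$\frac{2mR^2}\eta+\frac34\xi\eta LG^2T+4GR(L-1)=GR\sqrt{6m\xi LT}+4GR(L-1).$$

If $B\ge N_q$, then $m=L=1$, and both cases give the bound $GR\sqrt{6\xi T}$.

If $B<N_q$, then $m=2$. In the second case $L\le3T/16$, so $4L\le\sqrt{3LT}$. Both cases thus give at most $3\sqrt3\,GR\sqrt{\xi LT}$. Finally, $\xi L\le2\xi N_q/B\le146\zeta\chi^2/B$ and $27\cdot146<63^2$. ∎

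### B.2 Proof of Theorem 2

Add the two strong convexity inequalities for the endpoints of a diameter of $\mathbb B$. This gives $\alpha(2R)^2\le4GR$, so $R\le G/\alpha$.

We have $h_j\le G/(\alpha k_0)=\tanh R$, so Lemma 4 applies. Fix $u\in\mathcal K$ and a residue class of blocks modulo $m$. Let $d_k$ be the distance from $u$ to the point $z_j$ of the $k$-th block of this class. In particular, $d_1=\rho(u)\le R$. If that block has length $L$, its regret is at most
$$\frac{\alpha L}2\Big((k-1+k_0)d_k^2-(k+k_0)d_{k+1}^2\Big)+\frac{3\zeta LG^2}{4\alpha(k+k_0)}.$$
The first terms telescope to at most
$$\frac{\alpha Lk_0R^2}2=\frac{LGR^2}{2\tanh R}\le\frac{\zeta LG^2}{2\alpha}.$$
The second terms sum to at most $\frac{3\zeta LG^2}{4\alpha}(1+\log T)$.

There are at most two classes, and a final short block contributes at most $2GRL\le2LG^2/\alpha$. The total is at most $5\zeta LG^2(1+\log T)/\alpha$. The theorem follows from $L\le1+73\chi^2/B$. ∎

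## Appendix C. Proofs for Section 6

We use the hyperboloid model; see Criscitiello (2026, Section 2.1) for the facts in this paragraph. Points of $\mathbb H^n$ are vectors $x=(x^0,x^1,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-1}$ with $x^0>0$ and
$$\langle x,x\rangle_{\mathrm L}:=-(x^0)^2+(x^1)^2+\|w\|^2=-1.$$
We take $p=(1,0,0)$, so that $x^0=\cosh\rho(x)$. Unit-speed geodesics have the form $t\mapsto x\cosh t+v\sinh t$. Hence every linear form $\phi$ on $\mathbb R^{n+1}$ satisfies $\phi''=\phi$ along them, and the set $\{\phi\le0\}$ is gsc-convex. If $\langle g,g\rangle_{\mathrm L}=1$, then
$$d\big(x,\{u:\langle g,u\rangle_{\mathrm L}\le0\}\big)=\operatorname{arsinh}\max\{0,\langle g,x\rangle_{\mathrm L}\}.\tag{11}$$
For unit vectors $g,v$ tangent at $z$, we have $\langle g,\mathrm{Exp}_z(tv)\rangle_{\mathrm L}=\langle g,v\rangle\sinh t$. The cut in Algorithm 3 is therefore the gsc-convex half-space $\{u:\langle g,u\rangle_{\mathrm L}\le0\}$.

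### C.1 Proof of Theorem 3

**Step 1: the term $GR\sqrt T$.** Take $\mathcal K=\mathbb B$. The Busemann functions $b_\pm(x)=\log(x^0\mp x^1)$ are smooth, gsc-convex and $1$-Lipschitz. They satisfy $b_++b_-=\log(1+\|w\|^2)\ge0$, and they take the values $\mp s$ at the point $(\cosh s,\sinh s,0)$.

Let $f_t=Gb_{\epsilon_t}$ with independent uniform signs $\epsilon_t$, and put $S=\sum_t\epsilon_t$. The learner's expected loss is nonnegative, while the best point has total loss at most $-GR|S|$. By Hölder's inequality,
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{T/3}.$$
So some fixed sequence of signs forces expected regret at least $GR\sqrt T/2$.

If $\chi<8$, then $GT\lambda\le GTA\le8GR\sqrt T$, and the theorem follows. From now on assume $\chi\ge8$. It suffices to find an instance with expected regret at least $GT\lambda/160$, because
$$\max\{GR\sqrt T/2,\ GT\lambda/160\}\ge\mathcal R(T,B)/162.$$

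**Step 2: parameters.** Put
$$k=4BT,\qquad\Delta=\frac\lambda{40},\qquad\tau=\frac{\tanh R}4,\qquad b=R-\tau,\qquad a=b-\Delta.$$
Then $a\ge R/2$ and $\tau\le1/4$. Therefore
$$\frac{\sinh a}{\sinh R}=e^{-\tau-\Delta}\,\frac{1-e^{-2a}}{1-e^{-2R}}\ge\frac{e^{-1/4}e^{-\Delta}}2\ge\frac{e^{-\Delta}}3.$$
Since $A\le\chi$, we have $e^\Delta\le(2\chi)^{1/40}$. As $\chi\ge8$, it follows that $\sinh a/\sinh r\ge\chi e^{-\Delta}/3\ge2$. Hence
$$\sigma:=\sqrt{\frac{\sinh^2a}{\sinh^2r}-1}\ge\frac{\sqrt3}2\cdot\frac{\sinh a}{\sinh r}\ge\frac{\chi e^{-\Delta}}4.$$
Concavity gives $\tanh\tau\ge\tanh(1/4)\tanh R\ge\frac15\tanh R$. It also gives
$$e^\Delta\sinh\Delta=\frac{e^{2\Delta}-1}2\le\frac{(1+A)^{1/20}-1}2\le\frac A{40}.$$
Combining the last three estimates, we obtain
$$\sinh\Delta\le\frac{Ae^{-\Delta}}{40}\le\frac{\sigma\tanh\tau}{\sqrt k}.\tag{12}$$

**Step 3: the sets.** For real $c$, let $\ell_c(x)=x^1\cosh c-x^0\sinh c$. For $s\in\{\pm1\}^k$, define the closed gsc-convex set
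$$\mathcal K_s=\{x\in\mathbb B:\ \ell_a(x)\le\sigma s_iw_i\ \text{ for }i=1,\dots,k\}.$$
This set contains $\mathbb B_p(r)$. Indeed, $\cosh^2a+\sigma^2=\sinh^2a\coth^2r$, so for $\rho(x)\le r$ the Cauchy–Schwarz inequality gives
$$x^1\cosh a-\sigma s_iw_i\le\sinh\rho(x)\sinh a\coth r\le x^0\sinh a.$$
It also contains the point
$$u_s=\Big(\cosh\tau\cosh b,\ \cosh\tau\sinh b,\ \frac{\sinh\tau}{\sqrt k}\,s\Big),$$
padded with zeros if $n>k+1$. To check this, note that $\cosh\rho(u_s)\le\cosh(\tau+b)=\cosh R$. Moreover, (12) gives $\ell_a(u_s)=\cosh\tau\sinh\Delta\le\sigma\sinh\tau/\sqrt k$, which is the required inequality for every $i$.

**Step 4: the loss.** By (11), the distance to the half-space $\{\ell_b\ge0\}$ is $D(x)=\operatorname{arsinh}\max\{0,-\ell_b(x)\}$. In every round, use the loss
$$f=G\Big(\sqrt{D^2+\Delta^2/4}-\Delta/2\Big).$$
It is a convex, nondecreasing, $G$-Lipschitz function of $D\ge0$, so it is gsc-convex and $G$-Lipschitz. It is continuously differentiable because $D^2$ is. It is nonnegative, does not depend on $s$, and vanishes at $u_s$.

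Any $x\in\mathbb H^n$ has $(x^0,x^1)=\nu(\cosh c,\sinh c)$ for some $\nu\ge1$ and real $c$. If $\ell_a(x)\le0$, then $c\le a$, and hence $-\ell_b(x)=\nu\sinh(b-c)\ge\sinh\Delta$. Thus
$$\ell_a(x)\le0\quad\Longrightarrow\quad f(x)\ge G\Delta/2.\tag{13}$$

**Step 5: the oracle.** At $y\notin\mathbb B$, the oracle returns $\nabla\rho(y)$. This satisfies (1) by convexity of $\rho$.

At $y=(y^0,y^1,w)\in\mathbb B$, it orders the indices $1,\dots,k$ by decreasing $|w_i|$, breaking ties by index. It reads the signs $s_i$ in this order until it finds $s_i\ne\operatorname{sign}(w_i)$ or exhausts the list. Here $\operatorname{sign}(0)=1$.

The last index $i^*$ read minimizes $s_iw_i$. Indeed, if the scan ended at a mismatch, then $s_{i^*}w_{i^*}=-|w_{i^*}|$, all earlier products are nonnegative, and all later products are at least $-|w_{i^*}|$. If there was no mismatch, every product equals $|w_i|$, and the last is the smallest.

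Let $\phi$ be the linear form $x\mapsto\ell_a(x)-\sigma s_{i^*}w_{i^*}$, with $w$ now denoting the coordinates of $x$. Then $y\in\mathcal K_s$ if and only if $\phi(y)\le0$. If $\phi(y)>0$, the oracle returns the normalized Riemannian gradient of $\phi$ at $y$. Along the geodesic from $y$ to any $u\in\mathcal K_s$, the form equals $\phi(y)\cosh t+\phi'(0)\sinh t$ and ends at a nonpositive value. So $\phi'(0)<0$. This shows that the gradient is nonzero and that (1) holds.

Each answer depends only on the query and on the signs read.

**Step 6: an unread sign.** There are finitely many sign vectors. We may therefore fix the learner's random seed, outside a null set, so that it is feasible and within budget for every $s$. Draw $s$ uniformly.

Given all signs read so far, the unread signs are independent and uniform. So each newly read sign is a mismatch with probability $1/2$, and a call reads at most two new signs in expectation. The expected number of distinct signs ever read is at most $2BT=k/2$. By Markov's inequality, with probability at least $1/2$ some sign $s_i$ is never read.

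In that event, flipping $s_i$ leaves the entire run unchanged. Both runs are feasible, so every played point satisfies both $\ell_a\le\sigma w_i$ and $\ell_a\le-\sigma w_i$. It therefore satisfies $\ell_a\le0$, and by (13) the regret is at least $GT\Delta/2$.

The regret is always nonnegative. Its average over $s$ and the seed is thus at least $GT\Delta/4=GT\lambda/160$, and some fixed $s$ attains this bound. ∎

### C.2 Proof of Corollary 1

Theorem 3 and the assumption on $T$ give
$$\lambda\le405R\sqrt{\zeta/T}<R/\zeta\le\min\{R,1/2\}.$$
Hence $\lambda=\log(1+A)$ and $A=e^\lambda-1\le2\lambda$. It follows that $\chi\tanh R/\sqrt B\le810R\sqrt\zeta$. The claim now follows from $R\coth R\le\zeta$. ∎

### C.3 Proof of Lemma 3

Write $\rho=\rho(y)$ and $\epsilon=d(y,z)$. Since $z\notin\mathcal K$, we have $\rho-\epsilon=\rho(z)>r$. In particular, $\epsilon=d(x,y)/2$.

The point $y$ is reached from $z$ by moving a distance $\epsilon$ directly away from $p$. Lemma 1 at $z$ therefore gives
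$$\langle g,y\rangle_{\mathrm L}\ge\frac{\sinh r}{\sinh\rho(z)}\,\sinh\epsilon\ge\delta:=\frac{\epsilon\sinh r}{\sinh\rho}.$$
Note that $\delta\le(\rho-r)e^{-(\rho-r)}\le1/e$. Let $y'$ be the new minimizer, and let $l=d(y,y')$. By (11), $l\ge\operatorname{arsinh}\delta\ge0.9\,\delta$.

Let $\psi(s)$ be the value of $\cosh\rho(\cdot)$ at time $s$ along the unit-speed geodesic from $y$ to $y'$. This function is the coordinate $x^0$, so $\psi''=\psi$. Also $\psi(s)\ge e^{-s}\cosh\rho$, because $\log\cosh\rho(\cdot)$ is $1$-Lipschitz. Thus
$$\psi(l)-\psi(0)-l\psi'(0)=\int_0^l(l-s)\psi(s)\,ds\ge(e^{-l}-1+l)\cosh\rho\ge\frac{\delta^2}3\cosh\rho.$$
For the last inequality, $e^{-l}-1+l$ is increasing in $l$. At $l_0=0.9\delta\le1/3$ it is at least $l_0^2/2-l_0^3/6\ge\frac49l_0^2\ge\delta^2/3$.

The point $y$ minimizes $\Phi_t$ over the old set $P$, which is gsc-convex and contains $y'$. So the derivative of $\Phi_t$ at $y$ toward $y'$ is nonnegative. All the remaining terms of $\Phi_t$ are gsc-convex, so their first-order remainders are nonnegative. We conclude that
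$$\Phi_t(y')-\Phi_t(y)\ge\frac\mu{\cosh R}\cdot\frac{\epsilon^2\sinh^2r}3\cdot\frac{\cosh\rho}{\sinh^2\rho}\ge\frac{\mu\epsilon^2}{3\chi^2}=\frac{\mu\,d(x,y)^2}{12\chi^2}.$$
The second inequality holds because $\cosh\rho/\sinh^2\rho$ is decreasing and $\rho\le R$. ∎

### C.4 Proof of Theorem 4

Throughout the run, $\mathcal K\subseteq P$ and $x\in\mathcal K$. Let $y_t^-$ and $y_t$ be the first and last minimizers computed in round $t$. Define
$$\Gamma_t=\Phi_t(y_t)-\Phi_t(y_t^-)\ge0,\qquad D_t=d(x_t,y_t),\qquad c=\frac\mu{12\chi^2}.$$
Set $x_0=y_0=p$ and $D_0=0$. Note that $y_1^-=p$ and $\Phi_1(p)=0$. Let $y_{T+1}^-$ minimize $\Phi_{T+1}$ over the final set $P$.

**Step 1: regret of the minimizers.** The set $P$ does not change between the end of one round and the start of the next. So Lemma 5(b) and (c) give $d(y_t,y_{t+1}^-)\le\eta G$ and
$$\Phi_{t+1}(y_{t+1}^-)\ge\Phi_t(y_t^-)+\Gamma_t+f_t(y_t)-\eta G^2/2.$$
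Sum over $t$, and use $\Phi_{T+1}(y_{T+1}^-)\le\Phi_{T+1}(u)$ for $u\in\mathcal K$. This yields
$$\sum_t\big(f_t(y_t)-f_t(u)\big)\le\Psi(u)+\frac{\eta G^2T}2-\sum_t\Gamma_t.\tag{14}$$

**Step 2: distance to the played points.** The sets $P$ are nested. By Lemma 5(a), any two minimizers computed in round $t$ are therefore within distance $\omega_t:=\sqrt{2\eta\Gamma_t}$ of each other.

If round $t$ ends with a successful query, then
$$D_t\le\tfrac12d(x_{t-1},y_t)\le\tfrac12(D_{t-1}+\eta G+\omega_t).$$
Otherwise all $B$ queries fail, and $x=x_t$ throughout the round. Each of these queries is made in a state with $d(x,y)\ge D_t-\omega_t$. Lemma 3 gives $\Gamma_t\ge Bc\max\{0,D_t-\omega_t\}^2$, so
$$D_t\le\omega_t+\sqrt{\Gamma_t/(cB)}.$$

Put $\beta=\sqrt{2\eta}+1/\sqrt{cB}$. In both cases,
$$D_t\le\tfrac12(D_{t-1}+\eta G)+\beta\sqrt{\Gamma_t}.$$
Summing gives $\sum_tD_t\le\eta GT+2\beta\sum_t\sqrt{\Gamma_t}$. Now use $2G\beta\sqrt{\Gamma_t}\le\Gamma_t+G^2\beta^2$ and $\beta^2\le4\eta+2/(cB)$ to obtain
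$$G\sum_tD_t\le\sum_t\Gamma_t+5\eta G^2T+\frac{24G^2\chi^2T}{\mu B}.\tag{15}$$

**Step 3: proof of (5).** We have $f_t(x_t)\le f_t(y_t)+GD_t$. Since $1-1/\cosh R\le\tanh^2R$, we also have $\Psi(u)\le R^2/(2\eta)+\mu\tanh^2R$. When (14) and (15) are added, the terms $\Gamma_t$ cancel, which leaves
$$\mathrm{Regret}_T\le\frac{R^2}{2\eta}+\frac{11}2\eta G^2T+\mu\tanh^2R+\frac{24G^2\chi^2T}{\mu B}=\sqrt{11}\,GR\sqrt T+2\sqrt{24}\,G\chi\tanh R\sqrt{T/B}.$$
This implies (5).

**Step 4: reducing the radius.** If $\lambda=R$, playing $p$ has regret at most $GRT\le\mathcal R(T,B)$.

Otherwise $\lambda=\log(1+A)<R$. Run Algorithm 3 on $\mathcal K'=\mathcal K\cap\mathbb B_p(R')$, with radii $R'=R-\lambda$ and $r'=\min\{r,R'\}$. All its queries lie in $\mathbb B_p(R')$, where the oracle for $\mathcal K$ is also an oracle for $\mathcal K'$. The new ratio satisfies
$$\frac{\sinh R'}{\sinh r'}\le\max\{1,\chi e^{-\lambda}\}\le1+\frac\chi{1+A}.$$
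Every $u\in\mathcal K$ is within distance $\lambda$ of $\mathcal K'$, since the geodesic from $u$ to $p$ lies in $\mathcal K$. By (5), the regret against $\mathcal K$ is at most
$$GT\lambda+4GR\sqrt T+10\,G\tanh R\sqrt{T/B}+10\,GT\frac A{1+A}\le14\,GR\sqrt T+11\,GT\lambda,$$
where we used $A/(1+A)\le\log(1+A)$. This is at most $14\,\mathcal R(T,B)$. ∎

## Appendix D. A Technical Lemma

The following stability bounds are standard.

**Lemma 5.** *Let $P$ be a nonempty compact gsc-convex set. Let $\Phi$ be differentiable and $(1/\eta)$-strongly gsc-convex on $P$. Let $F$ be differentiable, gsc-convex and $H$-Lipschitz on $P$. Let $y$ and $y'$ minimize $\Phi$ and $\Phi+F$ over $P$, respectively. Then:*

*(a) $\Phi(u)\ge\Phi(y)+d(y,u)^2/(2\eta)$ for all $u\in P$;*

*(b) $d(y,y')\le\eta H$;*

*(c) $\Phi(y')+F(y')\ge\Phi(y)+F(y)-\eta H^2/2$.*

*Proof.* Optimality of $y$ gives $\langle\nabla\Phi(y),\mathrm{Exp}_y^{-1}u\rangle\ge0$, and strong convexity then gives (a).

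Put $l=d(y,y')$. Apply (a) to $\Phi$ at $u=y'$ and to $\Phi+F$ at $u=y$. Adding the two inequalities gives $l^2/\eta\le F(y)-F(y')\le Hl$, which proves (b).

Finally, $\Phi(y')+F(y')\ge\Phi(y)+F(y)+l^2/(2\eta)-Hl$. The last two terms together are at least $-\eta H^2/2$, which proves (c). ∎
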